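\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\sph}{S^{n-1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Bet}{\operatorname{Beta}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\inp}[2]{\langle #1,#2\rangle}

\begin{document}

\title[A short proof of the real de Finetti theorem]{A short proof of the real de Finetti theorem for polynomial optimization on the hypersphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Doherty and Wehner bounded the error of the semidefinite hierarchy for polynomial optimization on the hypersphere by means of a de Finetti theorem for real maximally symmetric matrices. We give an elementary proof of this theorem, with the same representing measure and a slightly better constant. Spherical averaging reduces it to a statement about one univariate polynomial, to which Markov's inequality applies. No harmonic analysis is needed.
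\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

This paper is about the following question: \emph{How accurately does a given level of the semidefinite programming (SDP) hierarchy determine the maximum of a polynomial on the unit sphere?} For a form (homogeneous polynomial) $T$ of degree $2a$ in $n$ real variables, this maximum is
\[
\nu=\max\{T(x): x\in\sph\}.
\]
Level $\ell$ of the hierarchy of Lasserre and Parrilo~\cite{lasserre,parrilo} gives an upper bound $\nu_\ell\ge\nu$.

Faybusovich~\cite{fayb} deduced from a theorem of Reznick~\cite{reznick} that $\nu_\ell-\nu=O(1/\ell)$. Doherty and Wehner~\cite{DW} obtained this rate from a de Finetti theorem, which turns every feasible point of the SDP into an explicit probability measure with nearly the same moments. Fang and Fawzi~\cite{FF} improved the rate to $O(1/\ell^2)$, and Blomenhofer and Laurent~\cite{BL} proved a matching de Finetti theorem with a different measure. The rate $O(1/\ell^4)$, with a constant depending on $T$, has recently been announced~\cite{optimal}. For levels below the dimension, see~\cite{BGGLT,JWX}.

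The proofs of the $O(1/\ell)$ and $O(1/\ell^2)$ rates all work by inverting an integral operator on the sphere. Reznick writes the inverse in terms of powers of the Laplacian and estimates each power, an argument streamlined by M\"uller-Hermes, Nechita and Reeb~\cite{MNR}. The papers~\cite{DW,FF,BL} diagonalize the operator by spherical harmonics and the Funk--Hecke formula. One must then control both its eigenvalues and the harmonic components of a bounded polynomial. The proof below neither inverts nor diagonalizes the operator.

\subsection{Result}

We prove the theorem of Doherty and Wehner~\cite[Theorem 6.2]{DW}. The terminology is recalled in Section~\ref{sec:basic}.

\begin{theorem}[Real de Finetti theorem]\label{thm:main}
Let $n\ge2$ and $1\le a\le\ell$. Let $M$ be a maximally symmetric state on $(\R^n)^{\otimes\ell}$, let $M_a$ be its reduced state on $a$ systems, and put $Q_M(x)=\bra{x}^{\otimes\ell}M\ket{x}^{\otimes\ell}$. Then
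\[
\tilde M_a:=c_\ell\int_{\sph}Q_M(x)\proj{x}^{\otimes a}dx,
\qquad\text{where}\quad \frac1{c_\ell}:=\int_{\sph}x_1^{2\ell}\,dx,
\]
is the moment matrix of a probability measure, and in particular a state. If $\ell\ge 2a^2(a+\frac n2-1)-\frac n2$, then
\begin{equation}\label{eq:main}
\|M_a-\tilde M_a\|_{F1}\le\epsilon:=\frac{4a^2\left(a+\frac n2-1\right)}{2\ell+n}.
\end{equation}
More precisely, the left side is at most $2(n-1)/(2\ell+n)$ if $a=1$. If $a\ge2$, it is at most $2a^2(n+1)/(2\ell+n)$ whenever this number is at most $1$.
\end{theorem}

The condition on $\ell$ says that $\epsilon\le1$. It is part of~\cite[Theorem 6.2]{DW}, but is left out of the statement in the introduction of that paper. Without it the inequality is false (Example~\ref{ex:level}). In Section~\ref{sec:sdp} we deduce the convergence of the hierarchy. The same argument gives the $O(1/\ell^2)$ bounds of~\cite{FF,BL} for scalar polynomials, with explicit constants.

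\subsection{Proof idea}

We view $M$ as a linear functional $L$ on polynomials. Given a test polynomial $F$, we average it over the points at angle $\theta$ from $x$ and apply $L$ in the variable $x$. The result is a polynomial $p$ of degree at most $a$ in $s=\sin^2\theta$. The value of $M_a$ on $F$ is $p(0)$, and the value of $\tilde M_a$ is an average of $p$ concentrated near $0$. Markov's inequality bounds their difference by a small multiple of $\|M_a\|_{F1}$. Since $\|\tilde M_a\|_{F1}=1$, this also bounds $\|M_a\|_{F1}$ itself, and~\eqref{eq:main} follows for large $\ell$ (Section~\ref{sec:any}). To reach the whole range $\epsilon\le1$ with no loss in the constant, we add two one-variable calculations, given in Appendix~\ref{app:tech}.

The ingredients have precedents. Sum-of-squares kernels come from~\cite{reznick,DW,FF}, and their action on moments from~\cite{DW,BL}. Spherical means and squared Jacobi kernels are classical in approximation theory~\cite{NS}. Markov's inequalities are used in~\cite{GKV} to compare a kernel on the interval with the identity. Symmetrizing to one variable, and passing from a grid to an interval by Markov's inequality, are the standard steps of the polynomial method~\cite{EZ,NiSz}.

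\section{Basic concepts}\label{sec:basic}

Throughout, $n,a,\ell$ and $M$ are as in Theorem~\ref{thm:main}, $dx$ is the uniform probability measure on $\sph$, and
\[
N:=2\ell+n,\qquad \sigma:=\frac{n-1}{N},\qquad \rho:=\frac{n+1}{N}.
\]

\subsection{Maximally symmetric matrices}

A \emph{state} is a positive semidefinite matrix of trace one. A real matrix on $(\R^n)^{\otimes\ell}$ is \emph{maximally symmetric} if its entries are invariant under all permutations of their $2\ell$ indices. The \emph{reduced state} $M_a$ is defined by $\tr(M_aZ)=\tr(M(Z\otimes I))$ for all $Z$. The \emph{moment matrix} of a probability measure $\mu$ on $\sph$ is the state $M_a(\mu)=\int\proj{x}^{\otimes a}d\mu(x)$.

\subsection{Polynomials and moments}

Let $\Pol_a$ be the space of forms of degree $2a$, regarded as functions on $\sph$ with the supremum norm. Since we may multiply by $\|x\|^2$, it contains all even polynomials of degree at most $2a$, and $\Pol_a\subseteq\Pol_\ell$. Each $F\in\Pol_a$ has a unique maximally symmetric \emph{polynomial matrix} $Z_F$ with $F(x)=\bra{x}^{\otimes a}Z_F\ket{x}^{\otimes a}$. We set
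\[
\|A\|_{F1}:=\max\{\tr(AZ_F):F\in\Pol_a,\ \|F\|_\infty\le1\},\qquad \Lambda:=\|M_a\|_{F1}.
\]
Note that $\Lambda$ is finite, because $\Pol_a$ has finite dimension.

For $G(x)=\bra{x}^{\otimes\ell}Z\ket{x}^{\otimes\ell}$, put $L(G):=\tr(MZ)$. As $M$ is maximally symmetric, this depends only on the symmetrization of $Z$, and hence only on $G$. So $L$ is a linear functional on $\Pol_\ell$. Taking $Z$ to be $I$, a rank-one matrix, or $Z_F\otimes I$, we find
\begin{equation}\label{eq:L}
L(1)=1,\quad L(f^2)\ge0,\quad L(\inp{\cdot}{y}^{2\ell})=Q_M(y),\quad L(F)=\tr(M_aZ_F)
\end{equation}
for forms $f$ of degree $\ell$ and $F\in\Pol_a$. In particular, $|L(F)|\le\Lambda\|F\|_\infty$ on $\Pol_a$.

\subsection{Polynomials in one variable}

Markov's inequality~\cite{rivlin} states that a real polynomial $p$ of degree at most $a$ satisfies
\begin{equation}\label{eq:markov}
\max_{[0,1]}|p'|\le 2a^2\max_{[0,1]}|p|.
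\end{equation}
The distribution $\Bet(\alpha,\beta)$ on $[0,1]$ has density $s^{\alpha-1}(1-s)^{\beta-1}/B(\alpha,\beta)$, and its $i$th moment is $\prod_{r=0}^{i-1}(\alpha+r)/(\alpha+\beta+r)$. We write $w$ for the density of $\Bet(\frac{n-1}2,\frac12)$. This is the law of $1-\inp xy^2$ for fixed $x\in\sph$ and uniform $y\in\sph$.

\section{Spherical means and kernels}

\subsection{Spherical means}

For $F\in\Pol_a$, $x\in\sph$ and $s\in[0,1]$, let
\[
A_sF(x):=\E\,F\big(\sqrt{1-s}\,x+\sqrt s\,v\big),
\]
where $v$ is a uniformly random unit vector orthogonal to $x$.

\begin{lemma}\label{lem:mean}
The function $A_sF$ lies in $\Pol_a$, and $p_F(s):=L(A_sF)$ is a polynomial of degree at most $a$. It satisfies $p_F(0)=L(F)$, and $|p_F|\le\Lambda\|F\|_\infty$ on $[0,1]$.
\end{lemma}
\begin{proof}
By polarization, the powers $F=\inp{\cdot}{z}^{2a}$ with $z\in\sph$ span $\Pol_a$, so it suffices to prove the first sentence for them. Put $t=\inp xz$. Then $\inp vz$ is distributed as $\sqrt{1-t^2}\,\xi$, where $\xi$ is a coordinate of a uniform point of $S^{n-2}$. The odd moments of $\xi$ vanish, so
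\[
A_sF(x)=\sum_{i=0}^a\binom{2a}{2i}\E[\xi^{2i}]\;s^i(1-s)^{a-i}\;(1-t^2)^i\,t^{2a-2i}.
\]
This has degree at most $a$ in $s$, and is even of degree at most $2a$ in $x$. The second sentence follows from $A_0F=F$ and $\|A_sF\|_\infty\le\|F\|_\infty$.
\end{proof}

\subsection{Kernels}

Call a univariate polynomial $k$ a \emph{kernel} if $kw$ is a probability density and, for every $y\in\sph$, the function $x\mapsto k(1-\inp xy^2)$ agrees on the sphere with a sum of squares of forms of degree $\ell$. The \emph{mean} of $k$ is $\int_0^1 s\,k(s)w(s)\,ds$.

\begin{lemma}\label{lem:kernel}
If $k$ is a kernel, then $d\mu_k(y):=L\big(k(1-\inp{\cdot}{y}^2)\big)\,dy$ is a probability measure, and for all $F\in\Pol_a$,
\[
\int F\,d\mu_k=\int_0^1p_F(s)\,k(s)w(s)\,ds.
\]
\end{lemma}
\begin{proof}
The measure is nonnegative by~\eqref{eq:L}. For fixed $x$, a uniform point of the sphere can be written as $y=\pm(\sqrt{1-s}\,x+\sqrt s\,v)$, where $s$ has density $w$ and is independent of $v$. Since $F$ is even,
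\[
\int_{\sph}k(1-\inp xy^2)F(y)\,dy=\int_0^1A_sF(x)\,k(s)w(s)\,ds.
\]
Now apply $L$ in the variable $x$. The case $F=1$ shows that $\mu_k$ has mass one.
\end{proof}

\begin{example}\label{ex:beta}
For $j=0,\dots,\ell$, let $k_j$ be $s^j(1-s)^{\ell-j}$, scaled so that $k_jw$ has integral one. This is a kernel, since $1-\inp xy^2=\|x-\inp xy y\|^2$ is a sum of squares of linear forms in $x$. The density $k_jw$ is that of $\Bet(\frac{n-1}2+j,\ell-j+\frac12)$. Its parameters sum to $N/2$, and its mean is $\sigma+2j/N$.

For $j=0$ we have $k_0=c_\ell(1-s)^\ell$, so $d\mu_{k_0}=c_\ell Q_M(y)\,dy$. Hence $\tilde M_a=M_a(\mu_{k_0})$, which is the first assertion of Theorem~\ref{thm:main}.
\end{example}

\section{Approximate representing measures}

\subsection{A de Finetti theorem for any kernel}\label{sec:any}

\begin{theorem}\label{thm:any}
Let $k$ be a kernel with mean $\tau$, and put $\delta=2a^2\tau$. Then
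\[
\|M_a-M_a(\mu_k)\|_{F1}\le\delta\Lambda.
\]
If $\delta<1$, then also $\Lambda\le1/(1-\delta)$.
\end{theorem}
\begin{proof}
Let $\|F\|_\infty\le1$. By Lemma~\ref{lem:mean} and Markov's inequality, $|p_F(0)-p_F(s)|\le2a^2\Lambda s$. Integrating against $kw$ and using Lemma~\ref{lem:kernel}, we get
\[
\Big|L(F)-\int F\,d\mu_k\Big|\le\delta\Lambda.
\]
This is the first claim. It implies $L(F)\le1+\delta\Lambda$, and maximizing over $F$ gives $\Lambda\le1+\delta\Lambda$.
\end{proof}

For $k=k_0$ we have $\delta=2a^2\sigma$ and $\|M_a-\tilde M_a\|_{F1}\le\delta/(1-\delta)$. This already proves~\eqref{eq:main} when $\epsilon\le\min\{1,\frac{2a-1}{n-1}\}$.

Lemma~\ref{lem:jacobi} gives an explicit kernel $k_*$ with mean at most $2\rho^2$. So if $\gamma:=4a^2\rho^2<1$, then
\begin{equation}\label{eq:quad}
\Lambda\le\frac1{1-\gamma}
\qquad\text{and}\qquad
\|M_a-M_a(\mu_{k_*})\|_{F1}\le\frac{\gamma}{1-\gamma}.
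\end{equation}

\subsection{The full range of levels}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $a=1$, then $\|F\|_\infty$ is the operator norm of $Z_F$. As $M_1$ is a state, $\Lambda=1$. Theorem~\ref{thm:any} with $k=k_0$ gives the bound $2\sigma\le\epsilon$.

Now let $a\ge2$. Then $2a^2\rho\le\epsilon$, so it suffices to prove the bound $2a^2\rho$ under the assumption $2a^2\rho\le1$. In that case $\gamma\le2\rho\le\frac14$, and~\eqref{eq:quad} gives
\begin{equation}\label{eq:Lambda}
\Lambda\le\frac1{1-2\rho}\le1+\frac83\rho\le\frac43.
\end{equation}

Fix $F\in\Pol_a$ with $\|F\|_\infty\le1$. For $0<u<1$, let $h(u)$ be the average of $p_F$ under $\Bet(\frac N2u,\frac N2(1-u))$. This is the classical Beta operator~\cite{lupas}. It sends $s^i$ to $\prod_{r<i}\frac{Nu+2r}{N+2r}$, so $h$ is a polynomial of degree at most $a$ with $h(0)=p_F(0)$. Being an average of $p_F$, it satisfies $|h|\le\Lambda$ on $[0,1]$. By Lemma~\ref{lem:kernel} and Example~\ref{ex:beta},
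\[
h(\sigma+2j/N)=\int F\,d\mu_{k_j}\in[-1,1]\qquad(j=0,\dots,\ell).
\]
In particular, $\tr\big((M_a-\tilde M_a)Z_F\big)=h(0)-h(\sigma)$.

The points $\sigma+2j/N$ run from $\sigma$ to $1-1/N$, so every $u\in[\sigma,1]$ is within $1/N$ of one of them. By~\eqref{eq:markov} and~\eqref{eq:Lambda},
\[
|h(u)|\le1+\frac{2a^2\Lambda}{N}\le1+\frac{4}{3(n+1)}\le\frac{n+1}{n-1}=\frac\rho\sigma .
\]
Thus $g:=(\sigma/\rho)h$ satisfies $|g|\le1$ on $[\sigma,1]$, and $|g(0)|\le1+\frac83\sigma$ by~\eqref{eq:Lambda}. For such a polynomial, interpolation at the Chebyshev points gives $|g(0)-g(\sigma)|\le2a^2\sigma$ (Lemma~\ref{lem:cheb}). Hence $|h(0)-h(\sigma)|\le2a^2\rho$.
\end{proof}

\section{The hierarchy of semidefinite relaxations}\label{sec:sdp}

\subsection{The relaxation}

Let $T\in\Pol_a$ have maximum $\nu$ and minimum $\nu_{\min}$. As in~\cite{DW}, level $\ell$ of the hierarchy is
\[
\nu_\ell:=\max\{\tr(M_aZ_T): M\text{ a maximally symmetric state on }(\R^n)^{\otimes\ell}\}.
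\]
The states $\proj{x}^{\otimes\ell}$ are feasible, so $\nu\le\nu_\ell$. An optimal $M$ also gives the lower bound $\tilde\nu_\ell:=c_\ell\int Q_M(x)T(x)\,dx\le\nu$.

\subsection{Accuracy of the relaxation}

\begin{theorem}\label{thm:sdp}
If $\epsilon\le1$, then
\[
0\le\nu_\ell-\nu\le\nu_\ell-\tilde\nu_\ell\le\frac\epsilon2(\nu-\nu_{\min})\le\epsilon\|T\|_\infty.
\]
If $\gamma=\big(\frac{2a(n+1)}{2\ell+n}\big)^2<1$, then $\nu_\ell-\nu\le\frac{\gamma}{2(1-\gamma)}(\nu-\nu_{\min})$.
\end{theorem}
\begin{proof}
Apply~\eqref{eq:main} and~\eqref{eq:quad}, respectively, to an optimal $M$ and to $F=T-\frac12(\nu+\nu_{\min})$, which has norm $\frac12(\nu-\nu_{\min})$.
\end{proof}

This contains~\cite[Corollary 7.2]{DW}. It also gives the relative bound $\nu_\ell-\nu\le\epsilon|\nu|$ of~\cite[Theorem 7.1]{DW} when $\|T\|_\infty=|\nu|$. That equality is used in the proof there, and the relative bound can fail without it (Example~\ref{ex:relative}).

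A form $T$ of odd degree $2a-1$ is handled as in~\cite{DW}, by passing to $x_0T(x)$ on $S^n$. The maximum and the supremum norm of this form both equal $\nu\max_\theta\cos\theta\sin^{2a-1}\theta$, so the relative bound applies to it.

\section{Discussion}

The proof uses one property of the sphere: spherical means preserve $\Pol_a$ and depend polynomially on $s$. Every estimate after that concerns a polynomial of degree at most $a$ on an interval, and the dimension enters only through the weight $w$.

The constant in Theorem~\ref{thm:main} is nearly optimal for this measure. Take $M=\proj{z}^{\otimes\ell}$ and $F(x)=\cos(2a\arccos\inp xz)$. Then $p_F(s)=1-2a^2s+O(s^2)$, so the error on $F$ is $2a^2\sigma+O(\ell^{-2})$ as $\ell\to\infty$. Hence $n+1$ cannot be replaced by a number smaller than $n-1$.

Our bounds also hold in the trace norm, because a matrix of operator norm at most one defines a form of supremum norm at most one. The smaller trace-norm constant $\epsilon/2$ stated in~\cite[Theorem 6.4]{DW} is not valid in general. For $a=1$ the example above has trace-norm error $2\sigma$, which exceeds $\epsilon/2$ when $n\ge3$.

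\appendix

\section{Technical lemmas}\label{app:tech}

The first lemma produces a concentrated kernel by squaring a Jacobi polynomial. It needs only integration by parts.

\begin{lemma}\label{lem:jacobi}
There is a kernel $k_*$ with mean at most $2\rho^2$.
\end{lemma}
\begin{proof}
Write $\ell=2m+e$ with $e\in\{0,1\}$. Put $\alpha=\frac{n-1}2$, $\beta=e+\frac12$ and $W(s)=s^{\alpha-1}(1-s)^{\beta-1}$, and define $q$ by
\[
s^2W(s)\,q(s)=\frac{d^m}{ds^m}\Big[s^{m+\alpha+1}(1-s)^{m+\beta-1}\Big].
\]
By the Leibniz rule, $q$ is a polynomial of degree at most $m$ with $q(0)>0$, and
\[
\frac{q'(0)}{q(0)}=-m-\frac{m(m+\beta-1)}{\alpha+2}=-\frac{\kappa}{\alpha+2},\qquad \kappa:=m(m+\alpha+\beta+1).
\]
The polynomial $\inp xy^e\,q(1-\inp xy^2)$ in $x$ has degree at most $\ell$ and the parity of $\ell$, so on the sphere it is a form of degree $\ell$. Hence a positive multiple $k_*$ of $(1-s)^eq^2$ is a kernel. Its mean is $\tau=\int_0^1 sq^2W/\int_0^1 q^2W$.

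For an integer $r\ge0$, integrating by parts $m$ times gives
\[
I_r:=\int_0^1s^rqW\,ds=(2-r)(3-r)\cdots(m+1-r)\,B(\alpha+r,m+\beta).
\]
The boundary terms vanish, being $O(s^\alpha)$ at $0$ and $O((1-s)^\beta)$ at $1$. Thus $I_r=0$ for $2\le r\le m+1$, and
$I_0/I_1=(m+1)(m+\alpha+\beta)/\alpha=(\kappa+\alpha+\beta)/\alpha$. Expanding one factor $q$ in powers of $s$, we obtain
\[
\frac1\tau=\frac{q(0)I_0+q'(0)I_1}{q(0)I_1}
=\frac{\kappa+\alpha+\beta}{\alpha}-\frac{\kappa}{\alpha+2}
=\frac{2\kappa+(\alpha+\beta)(\alpha+2)}{\alpha(\alpha+2)}.
\]
The last numerator is at least $\frac12(2m+\alpha+\beta)^2=N^2/8$, and the denominator is at most $(\alpha+1)^2=(n+1)^2/4$.
\end{proof}

The second lemma is a variant of the usual proof of the extremal properties of Chebyshev polynomials~\cite{rivlin}.

\begin{lemma}\label{lem:cheb}
Let $a\ge2$ and $0<\sigma\le1/(2a^2)$. Let $g$ be a polynomial of degree at most $a$ with $|g|\le1$ on $[\sigma,1]$ and $|g(0)|\le1+\frac83\sigma$. Then $|g(0)-g(\sigma)|\le2a^2\sigma$.
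\end{lemma}
\begin{proof}
Let $C$ be the polynomial of degree $a$ with $C(\sin^2\theta)=\cos2a\theta$. It equals $(-1)^i$ at $u_i=\sin^2\frac{i\pi}{2a}$, for $i=0,\dots,a$. We have $u_0=0<\sigma<1/a^2\le u_1$. So in Lagrange's formula
\[
g(\sigma)=\sum_{i=0}^a\lambda_i\,g(u_i),\qquad \lambda_i=\prod_{j\ne i}\frac{\sigma-u_j}{u_i-u_j},
\]
we have $0<\lambda_0<1$, and $\lambda_i$ has sign $(-1)^{i-1}$ for $i\ge1$. The same formula for $C$ gives $1-C(\sigma)=1-\lambda_0+\sum_{i\ge1}|\lambda_i|$. Therefore
\[
|g(0)-g(\sigma)|\le(1-\lambda_0)|g(0)|+\sum_{i\ge1}|\lambda_i|\le1-C(\sigma)+\tfrac83\sigma(1-\lambda_0).
\]
Write $\sigma=\sin^2\theta$ with $0<\theta<\frac\pi{2a}$. Since $\sin(t)/t$ decreases on $(0,\pi)$ and $a\ge2$,
\[
1-C(\sigma)=2\sin^2a\theta\le\tfrac12a^2\sin^22\theta=2a^2\sigma(1-\sigma).
\]
By the identity $\sum_{i=1}^{2a-1}\sin^{-2}\frac{i\pi}{2a}=\frac{4a^2-1}3$, and again since $a\ge2$,
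\[
1-\lambda_0=1-\prod_{i=1}^a\Big(1-\frac\sigma{u_i}\Big)\le\sum_{i=1}^a\frac\sigma{u_i}=\frac{2a^2+1}3\,\sigma\le\frac34a^2\sigma.
\]
The total is at most $2a^2\sigma(1-\sigma)+2a^2\sigma^2=2a^2\sigma$.
\end{proof}

\section{The role of the hypotheses}

The examples in this appendix are not used in the proofs. The first follows the known lower bounds for random tensors, such as~\cite{BGL}.

\begin{example}[A condition on $\ell$ is needed]\label{ex:level}
Let $a=4$ and $\ell=5$, so that $\epsilon<32$. We construct $M$ with $\Lambda=\Omega(\sqrt n)$. Since $\|\tilde M_a\|_{F1}=1$, this violates~\eqref{eq:main} for large $n$.

Let $F=\sum_{|S|=8}\pm\prod_{i\in S}x_i$ with independent random signs, and let $t$ be its symmetric $8$-tensor. For each unit tensor $v$, Hoeffding's inequality gives $\Pr[|\inp tv|>r]\le2e^{-r^2/2}$. The norm of a multilinear form in at most eight arguments is at most twice its maximum modulus on $\frac1{16}$-nets of the unit spheres, and in dimension $d$ there is such a net with at most $33^d$ points. By a union bound we can fix the signs so that $\|F\|_\infty=O(\sqrt n)$, and so that $t$ has operator norm $O(n^2)$ as an $n^4\times n^4$ matrix and $O(n^{5/2})$ as an $n^3\times n^5$ matrix.

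Let $Z$ be the polynomial matrix of the form $\|x\|^2F$ of degree ten. It is the average of $t\otimes I$ over all permutations of the ten indices. A term has norm $O(n^2)$ if the indices of $I$ are one row index and one column index, and norm $\sqrt n\,O(n^{5/2})$ otherwise. So $\|Z\|=O(n^3)$. The form $\|x\|^2F$ has $n\binom n8$ monomials, each with coefficient $\pm1$ and some odd exponent. Hence $\tr Z^2=\Omega(n^9)$ and $\tr Z=0$.

Let $U=\int\proj{x}^{\otimes5}dx$. For a symmetric $5$-tensor $v$ and a standard Gaussian vector $\zeta$, we have $\bra vU\ket v=\E\inp{v}{\zeta^{\otimes5}}^2/\E\|\zeta\|^{10}\ge\|v\|^2/(n+8)^5$. Indeed, each term of Wick's formula for the numerator is a squared norm, and one of them is $\|v\|^2$. As $Z$ is supported on the symmetric subspace, $M=U+cn^{-8}Z$ is a maximally symmetric state for a small constant $c>0$. Finally, $\tr(UZ)=\int F\,dx=0$, so $L(F)=cn^{-8}\tr Z^2=\Omega(n)$.
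\end{example}

\begin{example}[Positivity of $Q_M$ is not enough]
Let $a=1$ and $\ell=n\to\infty$, so that $\epsilon=\frac23$ and $\sigma\to\frac13$. Define a maximally symmetric matrix $M$ of trace one by $c_\ell Q_M(y)=k_*(1-y_1^2)\ge0$, and let $F=2x_1^2-1$. The identities in Lemmas~\ref{lem:mean} and~\ref{lem:kernel} do not use $M\ge0$. They show that $p_F$ is affine and that $p_F(\sigma)=\int c_\ell Q_MF\ge1-4\rho^2\to\frac59$. At $s=1-\frac1n$ the function $A_sF$ is the constant $\frac2n-1$, so $p_F(1-\frac1n)\to-1$. Hence $p_F(0)-p_F(\sigma)\ge\frac79-o(1)$, which exceeds $\epsilon$.

So the kernel $k_0$ alone cannot give~\eqref{eq:main} in the whole range. This also shows that the argument in~\cite{DW}, which uses $M\ge0$ only through $Q_M\ge0$, needs an additional ingredient. It treats the harmonic components of $F$ as having norm at most $\|F\|_\infty$, whereas here the component $2x_1^2-\frac2n$ has norm $2-\frac2n$.
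\end{example}

\begin{example}[The error cannot be measured against $|\nu|$]\label{ex:relative}
Let $n=4$ and $T=-R$, where $R=x_1^4x_2^2+x_1^2x_2^4+x_3^6-3x_1^2x_2^2x_3^2$ is Motzkin's form, which is nonnegative but not a sum of squares. Then $\nu=0$. If $\nu_\ell=0$, then $\|x\|^{2\ell-6}R$ is a sum of squares, by duality for the closed cone of sums of squares. Its leading coefficient in $x_4$ is $R$, which would then be a sum of squares as well. Hence $\nu_\ell>0$ for every $\ell$.
\end{example}

\end{document}
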